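# A Short Proof of the Bias and Variance of the Proximal Kernel Doubly Robust Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables make it possible to recover the effect of a continuous treatment when some confounders are never measured. For this problem, Wu et al. (2024) introduced the proximal kernel doubly robust (PKDR) estimator and derived its leading bias and variance, which give a mean squared error of order $n^{-4/5}$. However, their derivation breaks the error into many terms and handles them by separate Taylor expansions. We give a short proof based on one exact identity and one dominated convergence lemma. It yields a mean-square expansion of the estimator, from which both formulas follow, under the same rates and with no additional derivatives. We also correct the printed bias constant, state the conventions that the original proof uses tacitly, and show by examples that the theorem fails without them.

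## 1 Introduction

The dose-response curve $\beta(a)=\mathbb E[Y(a)]$ describes how an outcome responds to the intensity of a treatment. In observational studies, hidden confounders can distort its estimation.

Proximal causal learning removes this distortion through two proxies and two bridge functions (Miao et al., 2018; Cui et al., 2024). Wu et al. (2024) combined the bridge functions with a kernel of bandwidth $b$ to obtain the PKDR estimator. Their main result, Theorem 6.4, identifies its bias at order $b^2$ and its variance at order $(nb)^{-1}$. It requires both bridge estimates to be consistent and the product of their errors to be $o((nb)^{-1/2})$.

However, the proof (their Appx. E.4) involves considerable bookkeeping. The bias is divided into an oracle term, two terms linear in the nuisance errors, and a product term. Three of these receive their own Taylor expansions. The variance then needs a further expansion and several rounds of cross terms.

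We avoid these steps by treating the score with the fitted bridge functions as a whole. Because the kernel is symmetric, the bias of this score is *exactly* a product of errors plus $b^2$ times an averaged second difference. The fitted functions enter that average only as bounded multipliers, so dominated convergence gives its limit. The same lemma, with the weight $K(u)^2$ in place of $u^2K(u)$, gives the second moments.

The printed theorem is not true if read literally. Its bias constant differs from the integral computed in its proof. The proof also relies on conventions absent from the statement, such as cross-fitting and integrable remainders. We prove both conclusions with the constant corrected and these conventions written out.

**Contributions.**

1. We give a short, self-contained proof of the bias and variance formulas for the PKDR estimator.
2. We obtain both from a stronger statement, a linear expansion whose remainder is negligible in mean square.
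3. We justify each departure from the printed statement by a counterexample.

## 2 Background

**Proximal Causal Learning.** Miao et al. (2018) identified causal effects through an outcome bridge function. Cui et al. (2024) added a treatment bridge function and a doubly robust score, which Wu et al. (2024) localized with a kernel. Later work on continuous treatments uses mean embeddings (Bozkurt et al., 2025) or local polynomial regression of a pseudo-outcome (Ham et al., 2026). Those papers analyze different estimators, and we know of no other proof of the PKDR theorem.

**Causal Inference for Continuous Treatments.** Without hidden confounding, the corresponding kernel estimator was analyzed by Colangelo & Lee (2020, Theorem 1) and Kallus & Uehara (2020, Theorem 1). Wu et al. attribute their method of proof to these two papers. The norm we use for nuisance errors is the partial $L_2$ norm of Colangelo & Lee.

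**Proof Techniques.** Our ingredients are known. The product form of the bias is the mixed bias property (Rotnitzky et al., 2021; see Ghassami et al., 2022, for bridge functions). Our limit lemma is Bochner's kernel argument (Parzen, 1962) with a random multiplier. Conditioning on training folds is standard (Chernozhukov et al., 2018).

The closest precursor of our identity is the proof of Theorem E.9 of Wu et al. To obtain a consistency bound, it separates a product term from a smoothing error and then Taylor-expands the latter. Our contribution is to keep this separation exact and to derive the whole bias and variance theorem from it with a single limit lemma.

## 3 Proximal Causal Inference

**Problem setup.** We observe $n$ independent copies $O_1,\dots,O_n$ of $O=(A,Z,W,X,Y)$. Here $A$ is a real treatment, $Y$ an outcome, $X$ a covariate, and $Z,W$ are proxies for a hidden confounder $U$. We fix an interior point $a$ of the support of $A$ and write $\beta=\beta(a)$. As in Wu et al., conditional statements are understood to hold at every treatment level in the support, for fixed jointly measurable versions.

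**Assumption 3.1 (Proximal model).** For every treatment level $t$:

1. $Y=Y(A)$ and $0<p(A=t\mid U,X)<1$.
2. $Y(t)\perp A\mid U,X$.
3. $Y\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$.
4. If $\nu$ is square-integrable and $\mathbb E[\nu(U)\mid Z,A=t,X=x]=0$, then $\nu(U)=0$ almost surely.

These conditions are contained in Assumptions 3.1–3.4 of Wu et al. The bridge functions $h_0,q_0$ solve

$$
\mathbb E[Y-h_0(A,W,X)\mid A,Z,X]=0,\qquad
\mathbb E[q_0(t,Z,X)\mid A=t,W,X]=\frac1{p(t\mid W,X)}. \tag{1}
$$

As in their theorem, both are bounded in absolute value by a constant $M$. Put $S=(Z,W,X)$ and define the following functions of $S$:

$$
f_t=p(A=t\mid S),\qquad H_t=h_0(t,W,X),\qquad H=H_a,\qquad Q=q_0(a,Z,X).
$$

Besides the first equation in (1), we use only three facts:

$$
\beta=\mathbb E H,\qquad \mathbb E[Qf_a\mid W,X]=1,\qquad \mathbb E[f_t\mid W,X]\le1. \tag{2}
$$

The first is the proximal identification formula under Assumption 3.1 and (1) (Miao et al., 2018; Cui et al., 2024), which Wu et al. also take as their starting point. The second is the equation for $q_0$, rewritten by Bayes' rule. The third holds because $W\perp A\mid U,X$ gives $p(t\mid W,X)=\mathbb E[p(t\mid U,X)\mid W,X]$.

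## 4 Proximal Continuous Estimation

We recall the estimator in Sec. 4.1 and compute the mean of its score in Sec. 4.2. Throughout, $P$ integrates over a fresh observation $O$ with any fitted functions held fixed, whereas $\mathbb E$ integrates over all randomness.

### 4.1 The Kernel-based Estimator

**Assumption 4.1 (Kernel).** The kernel $K$ is bounded and even, with $\int K=1$ and $\int(1+u^2)|K(u)|\,du<\infty$.

Write $\kappa=\int u^2K(u)\,du$, $\Omega=\int K^2$ and $K_b(t)=K(t/b)/b$. For bounded functions $h$ of $(W,X)$ and $q$ of $(Z,X)$, the score is

$$
\phi(h,q)=K_b(A-a)\,q\,(Y-h)+h.
$$

Divide the sample into a fixed number of folds $I_1,\dots,I_J$, independently of the data. Let $\hat h_j,\hat q_j$ be estimates of $H,Q$ computed from data independent of fold $j$. The PKDR estimator is

$$
\hat\beta=\frac1n\sum_{j=1}^J\sum_{i\in I_j}\phi(\hat h_j,\hat q_j)(O_i).
$$

The proof of Wu et al. uses $J=2$. The case $J=1$ covers known bridge functions and estimates from a separate sample.

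### 4.2 An Exact Formula for the Bias

Define

$$
g_t=(H_t-H)f_t,\qquad v_t=\mathbb E[(Y-H)^2\mid A=t,S]\,f_t,
$$

with both equal to zero where $f_t=0$. For a family $F_t$ and $\varepsilon\ne0$, denote the second difference at $a$ by

$$
\Delta_\varepsilon F=\frac{F_{a+\varepsilon}-2F_a+F_{a-\varepsilon}}{\varepsilon^2}.
$$

If $F$ is twice differentiable at $a$, this tends to $\Delta_0F:=F_a''$ as $\varepsilon\to0$.

**Lemma 4.2.** *Under Assumptions 3.1 and 4.1, for all bounded $h,q$ and all $b>0$,*

$$
P\phi(h,q)-\beta=P[f_a(q-Q)(H-h)]
+\frac{b^2}{2}\int u^2K(u)\,P\big[q\,\Delta_{bu}g+q(H-h)\,\Delta_{bu}f\big]\,du. \tag{3}
$$

The proof is in Appx. A.1. The identity has no remainder and needs no smoothness.

## 5 Theoretical Results

We first state the condition that allows limits under the integral sign. We then give the limit lemma and the main theorem.

**Assumption 5.1 (Regularity).**

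1. Almost surely, $H_t$ and $f_t$ are twice differentiable at $t=a$.
2. Almost surely, $v_t$ is continuous at $t=a$. Also, $\sup_tPv_t<\infty$.
3. For some $\delta>0$, one integrable function of $S$ bounds $|\Delta_\varepsilon f|$, $|\Delta_\varepsilon g|$ and $v_{a+\varepsilon}$ for all $|\varepsilon|\le\delta$.

Part 1 follows from the smoothness assumed by Wu et al., since $f_t=p(t,W\mid Z,X)/p(W\mid Z,X)$. Parts 2 and 3 make precise two steps that they take without comment:

- Their Theorem E.7 integrates Taylor remainders of order $\varepsilon^2$. A remainder bound $|F_{a+\varepsilon}-F_a-\varepsilon F_a'|\le\Lambda\varepsilon^2$ with $\Lambda$ integrable gives $|\Delta_\varepsilon F|\le2\Lambda$.
- Their Theorem E.8 replaces $p(a+bu,y,w\mid z,x)$ by its value at $a$ inside the second moment of the score.

**Lemma 5.2.** *Let Assumptions 3.1 and 5.1 hold, and let $b\to0$. Let $G_\varepsilon$ be one of $\Delta_\varepsilon f$, $\Delta_\varepsilon g$ and $v_{a+\varepsilon}$. Let $\rho_n,\rho$ be functions of $S$ bounded by a constant $C$, where $\rho_n$ may also depend on data independent of $S$. If $(\rho_n-\rho)G_0\to0$ in probability, then for every $L\in L^1(\mathbb R)$,*

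$$
\int L(u)\,P[\rho_nG_{bu}]\,du\longrightarrow P[\rho G_0]\int L\qquad\text{in mean square.}
$$

We measure nuisance errors at the level $a$, in the norm $\|r\|^2=P[f_ar^2]$. The two constants are

$$
B=P[Qg_a'']=P\big[Q(2H_a'f_a'+H_a''f_a)\big],\qquad V=P[Q^2v_a].
$$

**Theorem 5.3.** *Let Assumptions 3.1, 4.1 and 5.1 hold, with $nb^5=O(1)$ and $nb\to\infty$. Suppose that, for each fold, $|\hat h_j|,|\hat q_j|\le M$ and*

$$
\|\hat h_j-H\|\to0,\qquad \|\hat q_j-Q\|\to0,\qquad \sqrt{nb}\,\|\hat h_j-H\|\,\|\hat q_j-Q\|\to0 \tag{4}
$$

*in mean square. Put $\xi=K_b(A-a)Q(Y-H)$. Then*

$$
\hat\beta-\beta=\frac{b^2}{2}\kappa B+\frac1n\sum_{i=1}^n\big(\xi(O_i)-P\xi\big)+R_n,
\qquad \mathbb ER_n^2=o\Big(\frac1{nb}\Big). \tag{5}
$$

*Moreover,*

$$
\mathbb E\hat\beta-\beta=\frac{b^2}{2}\kappa B+o\big((nb)^{-1/2}\big),\qquad
\operatorname{Var}\hat\beta=\frac{\Omega}{nb}\big(V+o(1)\big). \tag{6}
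$$

The proofs are in Appx. A.2 and A.3. Equation (6) is the conclusion of Theorem 6.4 of Wu et al.

**Remark 5.4 (Constants).** Our $V$ is their $\mathbb E[\mathbb I(A=a)q_0^2(Y-h_0)^2]$, in which the indicator stands for a Dirac delta. In their notation,

$$
B=\mathbb E\Big[q_0(a,Z,X)\int\big\{2\,\partial_ah_0(a,w,X)\,\partial_ap(a,w\mid Z,X)+\partial_a^2h_0(a,w,X)\,p(a,w\mid Z,X)\big\}\,d\mu(w)\Big],
$$

where $\mu$ is the reference measure for $W$. This is the constant produced by the integral in their proof. The printed expression omits the last density factor and replaces integration in $w$ by expectation over $W$. Appx. B.1 shows that the printed value is wrong. When $Z$ and $W$ are constant, $Q=1/f_a$, and our $B$ reduces to the constant of Kallus & Uehara (2020).

**Remark 5.5 (Rates).** Wu et al. write their rates as ordinary $o(\cdot)$ bounds, and such deterministic bounds imply mean-square convergence. Their $\|\cdot\|_2$ could also be read as the unweighted norm $(Pr^2)^{1/2}$. By (2), rates in that norm imply (4) whenever $p(a\mid Z,X)$ is bounded. Without a restriction of this kind, the unweighted reading is false (Appx. B.4).

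By (6), the mean squared error equals $b^4\kappa^2B^2/4+\Omega V/(nb)+o(1/(nb))$. It is therefore $O(n^{-4/5})$ when $b\asymp n^{-1/5}$.

## 6 Conclusion

The bias and variance of the PKDR estimator follow from the exact identity (3) and one limit lemma. The fitted bridge functions are never differentiated, and the terms linear in their errors need no expansions of their own. The argument also gives the mean-square expansion (5), which controls the dependence between folds.

**Limitation and future works.** Like the original theorem, our result concerns one treatment level and takes the nuisance rates as hypotheses. Rates averaged over the treatment do not imply (4). It would be useful to establish (4) directly for minimax estimators of the bridge functions.

# Appendix

## A Proofs and Derivation

### A.1 Proof of Lemma 4.2

Put $F_t=q(H_t-h)f_t=q\,g_t+q(H-h)f_t$. By (2), $P|F_t|$ is bounded in $t$, so Fubini's theorem applies. By (1), we may replace $Y$ by $H_A$ in the mean of the score. Integrating out $A$ given $S$ then gives

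$$
P[K_b(A-a)q(Y-h)]=\int K(u)\,PF_{a+bu}\,du
=PF_a+\frac{b^2}{2}\int u^2K(u)\,P\Delta_{bu}F\,du,
$$

where the last equality holds because $K$ is even and integrates to one. Here $PF_a=P[qf_a(H-h)]$, while (2) gives $Ph-\beta=-P[Qf_a(H-h)]$. Adding the latter to the display proves (3). ∎

### A.2 Proof of Lemma 5.2

Let $\omega(\varepsilon)=P|G_\varepsilon-G_0|$. By Assumption 5.1 and dominated convergence, $\omega$ is bounded on $[-\delta,\delta]$ and tends to zero at $0$. It is also bounded for $|\varepsilon|>\delta$, because $Pf_t\le1$, $P|g_t|\le2M$ and $\sup_tPv_t<\infty$.

The two sides of the claimed limit differ by at most

$$
C\int|L(u)|\,\omega(bu)\,du+\Big(\int|L|\Big)\,P|(\rho_n-\rho)G_0|.
$$

By dominated convergence, the first term and the expectation of the second both tend to zero. Both terms are bounded by constants, so the convergence also holds in mean square. ∎

### A.3 Proof of Theorem 5.3

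Note that $nb^5=O(1)$ gives $b\to0$ and $b^2=O((nb)^{-1/2})$. Fix a fold and drop its index. We first record what consistency provides:

$$
\mathbb E P(\hat h-H)^2\to0,\qquad (\hat q-Q)\,(|g_a''|+v_a)\to0\ \text{ in probability}. \tag{7}
$$

The first claim holds because (2) gives $P(\hat h-H)^2=P[Qf_a(\hat h-H)^2]\le M\|\hat h-H\|^2$. For the second, (4) gives $\hat q\to Q$ in probability on $\{f_a>0\}$. On $\{f_a=0\}$, the nonnegative function $t\mapsto f_t$ has a minimum at $a$. There $f_a'=0$, and hence $g_a''=v_a=0$.

**(i) Mean of the score.** Apply (3) to $(\hat h,\hat q)$. By Cauchy–Schwarz, its first term is at most $\|\hat h-H\|\,\|\hat q-Q\|$ in absolute value. Its integral tends to $\kappa P[Qg_a'']=\kappa B$ in mean square. This follows from (7) and Lemma 5.2, with $L(u)=u^2K(u)$ and the multipliers $\hat q\to Q$ and $\hat q(H-\hat h)\to0$. Therefore, by (4),

$$
\mathbb E\Big(P\phi(\hat h,\hat q)-\beta-\frac{b^2}{2}\kappa B\Big)^2=o\Big(\frac1{nb}\Big). \tag{8}
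$$

**(ii) Second moments.** For a bounded function $\rho$ of $S$, integrating out $A$ gives

$$
b\,P\big[K_b(A-a)^2\rho\,(Y-H)^2\big]=\int K(u)^2\,P[\rho\,v_{a+bu}]\,du. \tag{9}
$$

With $\rho=Q^2$ and $L=K^2$, Lemma 5.2 yields $bP\xi^2\to\Omega V$. Next, write

$$
\phi(\hat h,\hat q)-\xi=K_b(A-a)(\hat q-Q)(Y-H)+K_b(A-a)\,\hat q\,(H-\hat h)+\hat h.
$$

Each of these three terms $T$ satisfies $b\,\mathbb EPT^2\to0$. For the first, use (9) and Lemma 5.2 with the multiplier $(\hat q-Q)^2\to0$, as (7) allows. For the second, (2) gives $bPT^2\le M^2\Omega\,P(\hat h-H)^2$, and (7) applies. For the third, $bPT^2\le bM^2$. Hence

$$
\mathbb EP\big(\phi(\hat h,\hat q)-\xi\big)^2=o(1/b). \tag{10}
$$

**(iii) Combining the folds.** The remainder in (5) is $R_n=\sum_jR_{n,j}$, where

$$
R_{n,j}=\frac1n\sum_{i\in I_j}\Big\{\phi(\hat h_j,\hat q_j)(O_i)-\xi(O_i)+P\xi-\beta-\frac{b^2}{2}\kappa B\Big\}.
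$$

Given the split and the training data for fold $j$, the summands are i.i.d. Their mean is the quantity squared in (8), and their variance is at most $P(\phi(\hat h_j,\hat q_j)-\xi)^2$. Thus $\mathbb ER_{n,j}^2$ is at most the left side of (8) plus $1/n$ times the left side of (10). This is $o(1/(nb))$. Since $J$ is fixed, (5) follows.

Taking expectations in (5) gives the bias. Step (i), applied to the true bridge functions, gives $P\xi=P\phi(H,Q)-\beta\to0$. The triangle inequality for standard deviations in (5) now gives

$$
\sqrt{nb\operatorname{Var}\hat\beta}=\sqrt{bP\xi^2-b(P\xi)^2}+o(1)\longrightarrow\sqrt{\Omega V}.
$$

This proves (6). ∎

## B Regularity Conditions

This appendix is not used in the proof. It shows that the printed constant must be corrected and that the conventions we made explicit cannot simply be deleted.

Unless stated otherwise, $A\sim\mathrm{Unif}[-1,1]$, $X\sim\mathrm{Unif}(0,1)$ and $N\sim\mathcal N(0,1)$ are independent, and $U,Z,W$ are constant. Then $f_t=1/2$ and $q_0=2$. We take $a=0$, a smooth even probability kernel supported on $[-1,1]$, and $b=n^{-1/5}$, so that $b^2=(nb)^{-1/2}$. The estimator uses the true bridge functions unless others are specified. In every example, Assumption 3.1 holds, the bridge functions are bounded, and $H_t,f_t$ are smooth on the support.

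### B.1 The Bias Constant

Let $Y(t)=h_0(t)=t^2$. The bias is exactly $\int K_b(t)t^2\,dt=\kappa b^2$, in agreement with our $B=2$. The printed constant

$$
\mathbb E\big[q_0\{2\,\partial_ah_0\,\partial_ap(a,W\mid Z,X)+\partial_a^2h_0\}\big]
$$

equals $4$. The resulting discrepancy $\kappa b^2$ is not $o((nb)^{-1/2})$.

### B.2 Integrability, Second Moments and Boundary Points

**Integrability.** Let $Y(t)=h_0(t,X)=t^4/(t^4+X^4)$. The first two derivatives vanish at $0$, so $B=0$. But $h_0(t,X)\ge1/2$ when $X\le|t|$, so the bias is at least $\frac b2\int|u|K(u)\,du$. Thus (6) fails without Assumption 5.1(3).

**Second moments.** Let $Y(t)=N\,\mathbb I(t>0)$. Then $h_0=0$ and $V=0$, yet $nb\operatorname{Var}\hat\beta=\Omega$. Here $v_t$ is discontinuous at $0$.

For the bound on $Pv_t$, take a Gaussian kernel and $Y(t)=N'\,\mathbb I(t>1/2)$, where $N'$ is independent centered noise of infinite variance. Then $v_t=0$ near $0$, but $\hat\beta$ has infinite variance.

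**Boundary points.** Let $Y(t)=N$ and $a=1$. Then $V=2$, but $nb\operatorname{Var}\hat\beta=\Omega$.

### B.3 Cross-fitting and the Meaning of the Rates

Let $Y(t)=N$, so that $\beta=0$ and $(H,Q)=(0,2)$. The pair $(h,q)=(1,0)$ has score identically $1$. We substitute it for the true pair in three ways.

- **At the sampled values $X_1,\dots,X_n$ only.** The errors vanish in $L_2$, but $\hat\beta=1$. So the rates alone do not permit reuse of the sample.
- **At the treatment level $0$ only.** The errors vanish in the $L_2$ norm of the joint law of $(A,S)$, but $\hat\beta=1$. So the errors must be measured at the level $a$.
- **On the event $\{T<n^{-1/2}\}$,** with $T\sim\mathrm{Unif}(0,1)$ independent of the data. Then (4) holds almost surely and in mean, but $\operatorname{Var}\hat\beta\ge n^{-1/2}(1-n^{-1/2})$, which is not $O(n^{-4/5})$. So neither mode of convergence can replace mean square.

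### B.4 The Unweighted Norm

Let $U\sim\mathrm{Bernoulli}(1/2)$ and $\mathbb P(X=x)=2^{-x}$ for $x=1,2,\dots$, with $A,U,X,N$ independent. Put $W=U$ and $Y(t)=N$. Given these variables, let

$$
Z\sim\mathrm{Bernoulli}\big(Ue^{-X^2A^2}\big).
$$

Given $(A,X)$, the probability table of $(U,Z)$ is triangular with positive diagonal, so completeness holds in both directions. The bridge functions are $h_0=0$ and $q_0=2$, and $B=0$. Assumption 5.1 holds because $g_t=0$, $v_t=f_t$ and

$$
P\sup_{|t|<1}\big(f_t+|f_t''|\big)\le1+2\,\mathbb EX^2<\infty.
$$

Set $k=\lceil\frac25\log_2n\rceil$, $\hat h=\mathbb I(X=k)$ and $\hat q=2-\mathbb I(X=k,Z=1)$. Then

$$
P(\hat h-H)^2=2^{-k},\qquad P(\hat q-Q)^2=\frac{2^{-k}}4\int_{-1}^1e^{-k^2t^2}\,dt\le\frac{2^{-k}}k.
$$

Both unweighted errors tend to zero, and their product is at most $2^{-k}/\sqrt k=o((nb)^{-1/2})$. However, since $kb\to0$,

$$
\mathbb E\hat\beta-\beta=\frac{2^{-k}}4\int K(u)e^{-(kbu)^2}\,du\asymp(nb)^{-1/2}.
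$$

The bias formula therefore fails under unweighted rates in this model, in which $p(0\mid Z,X)$ is unbounded.
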